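# SHORT PROOFS FOR CONFLICT FREE SPANNING TREES OF A CACTUS AND FOR GREEDY CLIQUE PARTITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the theorem of Zhang, Kabadi and Punnen that the minimum spanning tree problem with conflict constraints (MSTC) is NP-hard on a cactus, while feasibility on a cactus can be decided in linear time. We give a short direct proof whose only non-elementary ingredient is the NP-hardness of vertex cover. It needs no preprocessing of the conflicts, no intermediate problem and no result on 2-SAT. We also give a short induction for their theorem that greedy extraction of ε-optimal cliques, each with at least two vertices, yields a (3ε − 1)-optimal solution to the maximum edge clique partitioning problem. This argument avoids an algebraic error in the original proof.

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, $m$ edges and edge costs $c_e$. Let $S$ be a family of two-element subsets of $E$, called *conflict pairs*. A spanning tree is *conflict free* if it includes no member of $S$ as a subset. The problem MSTC asks for a cheapest such tree, and its *feasibility version* asks whether one exists. Darmann, Pferschy and Schauer [3] introduced MSTC and proved it NP-hard. Ćustić, Zhang and Punnen [2] showed that even feasibility is NP-complete on fans and ladders.

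A *cactus* is a graph in which no edge belongs to two cycles. Zhang, Kabadi and Punnen [11, Theorem 3] showed that MSTC remains NP-hard on a cactus, but that feasibility can then be decided in $O(\max\{|E|,|S|\})$ time. We take this to be the main theorem of their paper. Their proof, the only earlier one we know, first eliminates conflicts within a cycle by two mutually recursive operations. It then introduces a generalized 2-SAT problem and gives four reductions linking MSTC, that problem and weighted 2-SAT. Finally it invokes the hardness of weighted 2-SAT and the algorithm of Aspvall, Plass and Tarjan [1]. The last reduction creates $\binom l2$ clauses for a cycle of length $l$, so as written it gives a quadratic time bound.

In this paper we prove the theorem, including the linear bound, directly on the cactus. Hardness takes one reduction. Feasibility rests on one rule: if an edge of a cycle is deleted, then the other edges of that cycle stay, so every edge in conflict with one of them must be deleted too.

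The ideas have clear antecedents. Our hardness instance is the bouquet of triangles already present in [11], applied to vertex cover. Propagating two alternatives side by side and accepting the first to succeed is the limited backtracking method of Even, Itai and Shamir [5]. Lemma 2 below is a form of the autarky principle [8]. What we add is that these ideas apply to whole cycles at once, which removes the intermediate problems and the quadratic cost.

We also treat the other substantial proof in [11], that of Theorem 9 there. It concerns the *maximum edge clique partitioning problem* (Max-ECP), in which the vertices of a graph are to be partitioned into cliques containing as many edges as possible. Dessmark et al. [4] showed that repeatedly extracting a maximum clique has ratio 2. For ε-optimal cliques with at least two vertices, [11] states the ratio $3\epsilon-1$, but the calculation given supports only $4\epsilon-2$. Punnen and Zhang [9] later reported a correction to earlier work and obtained, for each fixed $p\ge2$, a polynomial algorithm with ratio $2(p\epsilon-1)/(p-1)$, given a polynomial ε-approximation for maximum clique. (We rely on the abstract of [9] and have not compared its proofs with ours.) We do not improve on that ratio. We show that $3\epsilon-1$ holds for the algorithm of [11] as it stands.

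Section 2 proves the cactus theorem, Section 3 treats Max-ECP, and Section 4 contains concluding remarks. Theorem numbers from [11] refer to its 2009 preprint. We write $X+e$ for $X\cup\{e\}$.

## 2. Complexity of MSTC on a cactus

We begin with the optimization version, using the NP-hardness of minimum vertex cover [7].

**Lemma 1.** *MSTC is NP-hard even when $G$ consists of triangles sharing one vertex and all costs are 0 or 1.*

*Proof.* Given a graph $H=(U,F)$, take one triangle for each $u\in U$ and join the triangles at a common vertex. In the triangle of $u$, give one edge $e_u$ cost 0 and the other two edges cost 1. Let $S=\{\{e_u,e_v\}:uv\in F\}$.

A spanning tree $T$ is obtained by omitting any one edge from each triangle. Put $W=\{u:e_u\notin T\}$. Every subset of $U$ arises in this way. The tree costs $|U|+|W|$, and it is conflict free exactly when $W$ is a vertex cover of $H$. □

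Let us turn to feasibility on an arbitrary cactus $G$. We may assume that $G$ is connected, since otherwise there is no spanning tree. The cycles are edge-disjoint, and one depth-first search lists them and the bridges in $O(|E|)$ time.

Call $X\subseteq E$ *removable* if it contains no bridge and at most one edge of each cycle. Equivalently, $G-X$ is connected. A *solution* is a removable set that meets every conflict pair. The complement of a conflict free spanning tree is a solution. Conversely, if $X$ is a solution, then every spanning tree of $G-X$ is conflict free. So it suffices to find a solution or show that there is none.

We say that $X$ *breaks* a cycle if it contains an edge of that cycle. A removable set $X$ is *closed* if it meets every conflict pair that has an edge on a cycle broken by $X$. The empty set is closed. The next lemma shows that a closed set never has to be revised.

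**Lemma 2.** *If a solution exists, then every closed set is contained in a solution.*

*Proof.* Let $X$ be closed and let $Y$ be a solution. Add to $X$ the edges of $Y$ on cycles not broken by $X$. The resulting set is removable. A conflict pair with an edge on a cycle broken by $X$ is met by $X$. Any other pair is met by $Y$ in one of the added edges. □

To enlarge a closed set, we apply the rule stated in the introduction.

**Algorithm 1: Extend(X, e)**

```
Z = X;  L = the list (e);
while L is not empty do
  take an edge x off L;
  if x is not in Z then
    if Z + x is not removable then return failure;
    Z = Z + x;
    for each edge y ≠ x on the cycle of x and each {y,z} in S do
      append z to L;
  end if
end while
Output: Z.
```

Each cycle is scanned at most once, so the procedure terminates.

**Lemma 3.** *Let $X$ be closed. If Extend$(X,e)$ succeeds, its output is a closed set containing $X+e$. It succeeds whenever some solution contains $X+e$.*

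*Proof.* On success, $Z$ is removable and contains $X$ and every edge ever placed in $L$. Consider a pair $\{y,z\}\in S$ with $y$ on a cycle broken by $Z$. If $X$ breaks that cycle, then $X$ meets the pair. Otherwise the cycle was broken by adding some edge $x$, and either $y=x$ or $z$ was placed in $L$. Hence $Z$ is closed.

Suppose that a solution $Y$ contains $X+e$. If $x\in Y$, then every other edge $y$ on the cycle of $x$ lies outside $Y$, so $\{y,z\}\in S$ forces $z\in Y$. By induction, every edge placed in $L$ belongs to $Y$. Thus each set $Z+x$ tested is a subset of $Y$ and is removable. □

These lemmas give the main result.

**Theorem 4.** *MSTC is NP-hard on cacti. On a cactus with an arbitrary conflict set $S$, one can find a conflict free spanning tree, or determine that none exists, in $O(\max\{|E|,|S|\})$ time.*

*Proof.* Hardness is Lemma 1. For feasibility, start with $X=\emptyset$ and pass once through $S$. Whenever the current pair $\{e,f\}$ is not met by $X$, perform a *round*: run Extend$(X,e)$ and Extend$(X,f)$ alternately, one elementary step at a time. As soon as one succeeds, abandon the other and replace $X$ by the output. If one fails, the other continues alone. If both fail, report infeasibility and stop.

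*Correctness.* By Lemma 3, $X$ only grows and is always closed. If the pass is completed, $X$ meets every pair, and we output a spanning tree of $G-X$. If a solution exists, then at each round Lemma 2 gives a solution containing $X$. That solution contains $e$ or $f$, so one of the two calls succeeds by Lemma 3.

*Running time.* Store with each edge its cycle and its conflict pairs. Represent $Z$ by an array recording the edge of $Z$, if any, on each cycle, so that both tests in Extend take constant time. We keep two such arrays, one for each call. After a successful round, we undo the changes of the losing call and copy those of the winner, at a cost proportional to the work already done.

For a cycle $C$, let $w(C)$ be its length plus the number of incidences between its edges and conflict pairs. Then $\sum_C w(C)\le |E|+2|S|$. A call takes constant time plus $O(w(C))$ for each cycle $C$ that it newly breaks. Because the calls alternate, a successful round costs at most a constant multiple of its winning call. No cycle is newly broken by two winning calls, and there are at most $|S|$ rounds. Hence the successful rounds take $O(|E|+|S|)$ time in total. There is at most one unsuccessful round, and it also takes $O(|E|+|S|)$ time. □

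**Remark.** If one is willing to quote linear-time 2-SAT [1], the feasibility argument can instead be given by a single formula, using the sequential encoding of Sinz [10]. Let $x_e$ mean that $e$ is deleted. Take the clause $x_e\vee x_f$ for each conflict pair and $\neg x_e$ for each bridge. For each cycle $e_1,\dots,e_l$, take new variables $y_0,\dots,y_l$ and the clauses

$$y_{i-1}\Rightarrow y_i,\qquad x_{e_i}\Rightarrow\neg y_{i-1},\qquad x_{e_i}\Rightarrow y_i\qquad(1\le i\le l).$$

A nondecreasing 0–1 sequence rises at most once, and it can rise at any one prescribed position. So these clauses say exactly that at most one edge of the cycle is deleted. The formula has $O(|E|+|S|)$ clauses and is satisfiable exactly when a solution exists.

## 3. The approximate greedy algorithm for Max-ECP

In this section $G$ is an arbitrary graph and $\epsilon\ge1$. Suppose that a procedure Approx-Clique, applied to any induced subgraph $G'$ that has an edge, returns a clique with at least $\max\{2,\omega(G')/\epsilon\}$ vertices. Here $\omega$ denotes the clique number.

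The requirement of two vertices is also used in [11]. It costs nothing, since a single vertex can be replaced by an edge. It cannot be dropped, as $G=K_2$ with $\epsilon=2$ shows.

**Algorithm 2: The approximate greedy algorithm [11]**

```
while the remaining graph has an edge do
  call Approx-Clique on it;
  make the returned clique a part and delete its vertices;
end while
Output: these parts, and each remaining vertex as a singleton.
```

The proof in [11] bounds the loss caused by extracting a clique of size $d$ by $d(\epsilon d-1)$, and rewrites this as $\epsilon d(d-1)+\epsilon-1$. The correct expression is $\epsilon d(d-1)+d(\epsilon-1)$, which gives the ratio $4\epsilon-2$ when $d=2$. We keep the idea, from [4, 11], of charging lost edges to the extracted vertices. However, we do the accounting inside each optimal clique, where the troublesome case $d=2$ falls into the base of an induction.

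**Theorem 5.** *With Approx-Clique as above, Algorithm 2 returns a $(3\epsilon-1)$-optimal solution to Max-ECP. If each call takes time at most $f(m,n)$, where $f(m,n)\ge n$, the algorithm takes $O(nf(m,n))$ time.*

*Proof.* There are at most $n/2$ calls, and the deletions take $O(m+n)$ time in total. This gives the time bound.

Put $\rho=3\epsilon-1$, so that $\rho\ge2\epsilon\ge2$. Let $a(v)$ be the number of other vertices in the output part containing $v$. We claim that every clique $Q$ of $G$, with $q\ge1$ vertices, satisfies

$$q(q-1)\le\rho\sum_{v\in Q}a(v).\tag{1}$$

Summing (1) over the parts of an optimal partition proves the theorem. Indeed, the left sides add up to twice the optimum, and $\sum_{v\in V}a(v)$ is twice the value of the output.

We prove (1) by induction on $q$. The singletons of the output are pairwise nonadjacent, so $\sum_{v\in Q}a(v)\ge q-1$. This settles the case $q\le\rho$.

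Let $q>\rho$. Consider the first extracted clique that meets $Q$. Let $d$ be its size and let $v$ be one of its vertices in $Q$. All of $Q$ was present when this clique was chosen, so $\epsilon d\ge q>2\epsilon$. Hence $d\ge3$, and

$$2(q-1)\le2(\epsilon d-1)=\rho(d-1)-(\epsilon-1)(d-3)\le\rho\,a(v).$$

Adding this to (1) for $Q\setminus\{v\}$ gives (1) for $Q$. □

Feige [6] gave a polynomial time algorithm for maximum clique with ratio $O(n(\log\log n)^2/\log^3n)$. This bound is increasing for large $n$, so one ε of that order serves for all induced subgraphs of $G$. We thus recover Corollary 10 of [11].

**Corollary 6.** *Max-ECP has a polynomial time approximation algorithm with ratio $O(n(\log\log n)^2/\log^3n)$.*

## 4. Concluding remarks

The feasibility proof uses only one property of a cactus: its non-bridge edges fall into disjoint classes, from each of which at most one edge may be deleted. Bridges and conflicts within a cycle therefore need no separate reduction. We have not revisited the results of [11] on conflict graphs formed from disjoint cliques, whose proofs are already short reductions to matroid intersection.
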